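\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\SB}{\mathcal{S}_{d,B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Precision Does Dense Top-$k$ Retrieval Need?\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when $N$ documents can be embedded with $B$ bits in each of $d$ coordinates so that all $M=\binom Nk$ subsets of size $k$ are top-$k$ answers to quantized queries. For $\ell_2$-normalized uniform scalar quantization, Okajima and Yoshida proved that no dimension works below a precision $B^*$, and left tightness open. We find the exact asymptotic boundary. Let $k$ and $N/k$ tend to infinity, at any relative speed, with $\alpha=d/4^B$ in a compact subset of $(0,1)$. For an explicit function $\Phi$, perfect retrieval is impossible if $4^B\Phi(\alpha)<\ln M$ and possible if $4^B\Phi(\alpha)\ge(1+o(1))\ln M$. Thus a grid with only $M^{1+o(1)}$ points serves all $M$ subsets without error. Before rounding to an integer, the critical precision is $B^*+1.086\ldots+o(1)$. We also show that queries of any fixed precision $B\ge1$ attain $Bd=(1+o(1))\log_2M$ against short integer document vectors.
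\end{abstract}

\section{Introduction}

A dense retriever represents queries and documents by vectors and returns the $k$ documents with the largest inner product. A basic test of its capacity is whether each of the $M=\binom Nk$ possible answers is returned for some query. Over the reals, about $2k$ dimensions pass this test for every corpus size $N$ \citep{afr,wang,weller}.

Stored vectors have finitely many bits. Okajima and Yoshida \citep{oy} showed that $B$ bits per coordinate force $Bd=\Omega(k\ln N)$. For vectors on a uniform grid in the unit ball, they also found a precision floor $B^*$, given by
\[
4^{B^*}=\frac{M}{N+M}\cdot\frac{\ln M}{\pi},
\]
and bounds on the feasible dimensions above it. These results come from counting, and they do not say whether an embedding exists when the count permits one.

One might expect a gap. An embedding that meets the counting bound is a lossless code for $k$-subsets with no redundancy to first order. Its decoder may only compare fixed linear functions of the codeword, and it must be correct on every subset. We prove that there is asymptotically no gap.

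\paragraph{Contributions}
The following statements hold as $k\to\infty$ and $N/k\to\infty$.
\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item For every fixed $B\ge1$, queries on the $B$-bit grid need exactly $(1+o(1))\log_2M$ bits. The documents can be integer vectors of norm $o(\sqrt d)$ (Theorem~\ref{thm:bits}).
\item In the normalized model of \citep{oy}, where queries and documents share one grid, we determine the boundary of the feasible region with its leading constant, for $d/4^B$ bounded away from $0$ and $1$. We raise the precision floor by $1.086\ldots$ bits and prove that the new floor is attained (Theorem~\ref{thm:main}).
\end{enumerate}

\section{Related Work}

\paragraph{Dimension and margin.}
Weller et al.\ \citep{weller} and Wang et al.\ \citep{wang} study real embeddings of all $k$-subsets. Bangachev et al.\ \citep{bbkp} prove that dimension $\Theta(k\ln(N/k))$ is necessary and sufficient for the optimal margin $\Theta(k^{-1/2})$. Rounding to a net of the sphere, as in their Proposition~8, gives $O(\ln M\ln k)$ bits per vector. Like them, we use convex duality to show that queries exist.

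\paragraph{Data structures for sets.}
Buhrman et al.\ \citep{bmrv} store a $k$-subset in $O(k\ln N)$ bits so that membership is the majority of a fixed set of probes. In our language this is a binary embedding, of optimal order when $N\ge k^2$ but with a constant-factor overhead. Dietzfelbinger and Pagh \citep{dp} store values attached to keys in nearly optimal space by solving sparse random linear systems. Our lookup matrices borrow this idea. An inner product, however, cannot reduce modulo a prime, and our matrices must be fixed before the subset is chosen.

\paragraph{Random matrices and rounding.}
Lemma~\ref{lem:dense} combines the width estimate of Kashin and Garnaev--Gluskin \citep{kashin,gg} with Spencer's theorem \citep{spencer,lsv}. Lemma~\ref{lem:small} follows the method of small-ball estimates and nets \citep{lprt}. Lemma~\ref{lem:convert} uses a doubling argument in the style of Erd\H os and R\'enyi \citep{er}.

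\section{Problem Setup}

We use the model of \citep{oy}. Throughout, $1\le k\le N/2$, $M=\binom Nk$ and $\ell=\ln(N/k)$, so that $k\ell\le\ln M\le k(\ell+1)$.

\begin{definition}[Perfect retrieval]
Given documents $u_1,\dots,u_N$, a query $v$ \emph{retrieves} $S\subseteq[N]$ if $\min_{i\in S}\ip{u_i}{v}>\max_{i\notin S}\ip{u_i}{v}$. For $\X\subseteq\R^d$, write $\I=1$ if there are documents in $\X$ such that every $k$-subset is retrieved by a query in $\X$. Otherwise write $\I=0$.
\end{definition}

\begin{definition}[Uniform quantization]
Let $\Lambda_B=\{2^{-B}j: j\text{ odd},\ |j|<2^B\}$ and $\SB=\{x\in\Lambda_B^d:\|x\|_2\le1\}$.
\end{definition}

After scaling by $2^B$, the set $\SB$ consists of the vectors of odd integers with squared norm at most $4^B$.

\section{Attaining the Counting Bound}

A query retrieves at most one $k$-subset. Perfect retrieval therefore needs $M$ distinct queries, and
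\begin{equation}\label{eq:count}
\I=1\quad\Longrightarrow\quad|\X|\ge M .
\end{equation}
This is the first-moment bound of \citep{oy} without its factor $M/(N+M)$. Both of our theorems rest on the following converse.

\begin{proposition}[Integer embedding]\label{prop:core}
For every $\eps>0$ there is $P_0$ with the following property. For every integer $P\ge P_0$ and every $\rho>0$ there is $k_0$ such that, if $k\ge k_0$ and $N\ge k_0k$, then there are integers $a,a'$ and documents $u_i\in\Z^{a+a'}$ with
\[
a\ln P\le(1+\eps)\ln M,\qquad a'\le\eps\ln M,\qquad \|u_i\|_2^2\le\rho\ln M,
\]
for which every $k$-subset is retrieved by a query in $\{-P,\dots,P\}^a\times\{0,\pm1\}^{a'}$.
\end{proposition}

The construction places the documents at the leaves of a tree of large constant depth $m$. A $k$-subset determines $k$ paths. They contain up to about $km$ nodes but branch fewer than $k$ times. At a node without branching, the query only has to name one child, and we store that name at essentially its entropy. Branchings need a more expensive mechanism, but they are rare enough to fit in a small share of the coordinates. All proofs are in Appendix~\ref{app}.

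\begin{theorem}[Optimal bit budget]\label{thm:bits}
For every integer $B\ge1$ and every $\eps>0$ there is $k_0$ such that the following holds for $k\ge k_0$ and $N\ge k_0k$. For some $d$ with
\[
Bd\le(1+\eps)\log_2M
\]
there are documents $u_i\in\Z^d$ with $\|u_i\|_2^2\le\eps d$ such that every $k$-subset is retrieved by a query in $\Lambda_B^d$. If $Bd<\log_2M$, no real document vectors have this retrieval property.
\end{theorem}

\section{Uniformly Quantized Embeddings}

We now require queries and documents to lie in the same set $\X=\SB$. Define
\[
\vartheta(t)=\sum_{j\in\Z\text{ odd}}e^{-tj^2},\qquad
\Phi(\alpha)=\inf_{t>0}\bigl[t+\alpha\ln\vartheta(t)\bigr]\quad(0<\alpha\le1),
\]
and let $t_*=0.6969\ldots$ solve $\vartheta(t_*)=1$. Taking $t=t_*$ shows that $\Phi\le t_*$. Since $\ln\vartheta$ is convex, equality holds at $\alpha_*=-1/\vartheta'(t_*)=0.970\ldots$.

\begin{theorem}[Sharp threshold]\label{thm:main}
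Let $\X=\SB$ and $\alpha=d/4^B$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=2pt]
\item \emph{(Impossibility)} If $\alpha>1$ or $4^B\Phi(\alpha)<\ln M$, then $\I=0$.
\item \emph{(Achievability)} For every $\eps\in(0,\frac12)$ there is $k_0$ such that $\I=1$ whenever $k\ge k_0$, $N\ge k_0k$, $\eps\le\alpha\le1-\eps$ and
\[
4^B\Phi(\alpha)\ge(1+\eps)\ln M .
\]
\item \emph{(Critical precision)} Let $B_c$ be the least $B$ for which some $d$ gives $\I=1$. As $k\to\infty$ and $N/k\to\infty$,
\[
\Bigl\lceil\log_4\frac{\ln M}{t_*}\Bigr\rceil\le B_c\le\Bigl\lceil\log_4\frac{\ln M}{t_*}+o(1)\Bigr\rceil .
\]
\end{enumerate}
\end{theorem}

A constant-factor statement holds for all $k$ and $N$. It is essentially the bound of \citep{bmrv}, with $\ln(N/k)$ in place of $\ln N$. We record it because it follows at once from one of our lemmas.

\begin{proposition}[All sizes]\label{prop:all}
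There is an absolute constant $C$ such that $\I=1$ for $\X=\SB$ whenever $C\ln M\le d\le4^B$.
\end{proposition}

\section{Relation to prior work}

\paragraph{The three regimes of Okajima and Yoshida.}
Theorem~2 of \citep{oy} gives a precision floor, a dimension floor and a dimension ceiling. In the range of Theorem~\ref{thm:main}(ii), one curve, $4^B\Phi(d/4^B)=\ln M$, replaces all three and is matched from both sides. Its lowest point lies $\log_4(\pi/t_*)+o(1)=1.086\ldots+o(1)$ bits above $B^*$. Once $4^B\ge C\ln M$, the largest feasible dimension is exactly $4^B$, by Proposition~\ref{prop:all}.

\paragraph{The cost of inner-product scoring.}
In the same range, $\ln|\SB|=(1+o(1))4^B\Phi(\alpha)$. An arbitrary decoder that reads a query in $\SB$ and outputs a subset is also subject to \eqref{eq:count}. To first order, ranking by inner product therefore needs no larger a grid than the best possible decoder.

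\section{Numerical Illustration}

Sample values are $\Phi(1/16)\approx0.132$, $\Phi(1/4)\approx0.355$, $\Phi(1/2)\approx0.536$ and $\Phi(1)=\ln2$. Part (i) of Theorem~\ref{thm:main} holds at every size. For $k=128$ and $N=10^6$ we have $\ln M\approx1272$, and the precision floor rises from $B^*\approx4.33$ to $5.42$. Five-bit coordinates are thus excluded in every dimension. Part (ii) is asymptotic and makes no claim at this size.

\section{Limitations and Future Work}

The construction is probabilistic, and $k_0$ is very large. We do not determine the leading constant when $k$ or $N/k$ is bounded, or when $\alpha$ tends quickly to $0$ or $1$. In Theorem~\ref{thm:bits} the documents are sparse, but their nonzero entries may need more than $B$ bits. The sharp constant for the unnormalized alphabet $\X=\Lambda_B^d$ on both sides remains open.

\section{Conclusion}

For normalized uniform quantization, the number of grid points is asymptotically the only obstruction to perfect top-$k$ retrieval in the range we study. This turns the precision floor of \citep{oy} into a sharp threshold at $4^B=t_*^{-1}\ln\binom Nk$.

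\appendix
\section{Proofs}\label{app}

The letters $c,C$ denote positive absolute constants. A matrix is \emph{$p$-random} if its entries are independent, equal to $+1$ and $-1$ with probability $p/2$ each, and $0$ otherwise. A row of a $p$-random matrix with $n$ columns is \emph{heavy} if it has more than $2pn$ nonzero entries. By Chernoff's bound this has probability at most $e^{-pn/3}$.

Let $\|\xi\|_{(J)}$ be the sum of the $J$ largest values $|\xi_i|$. This is the support function of $\{\err:\|\err\|_\infty\le1,\ \|\err\|_1\le J\}$, a set on which $\|\err\|_2^2\le J$. The support function of $A[-1,1]^n$ is $\|A^\top\xi\|_1$. By \emph{duality} we mean that $y$ lies in a sum of compact convex sets if $\ip\xi y$ is at most the sum of their support functions for all $\xi$.

Suppose $\omega$ has independent centered coordinates, each confined to an interval of length $2$. For $\|a\|_2\le\sigma$ and $t\ge0$, Hoeffding's inequality gives
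\begin{equation}\label{eq:hoeff}
\Pr(|\ip a\omega|>t)\le2e^{-t^2/2\sigma^2},\qquad
\E(|\ip a\omega|-t)_+^2\le4\sigma^2e^{-t^2/2\sigma^2}.
\end{equation}
We also use three published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=2pt]
\item If $A\in\{\pm1\}^{L\times n}$, $L\ge n$ and $x\in[-1,1]^n$, then some $v\in\{\pm1\}^n$ has $\|A(v-x)\|_\infty\le C\sqrt{n\ln(eL/n)}$ \citep{spencer,lsv}.
\item A convex $1$-Lipschitz function $F$ of independent variables in $[-a,a]$ satisfies $\Pr(|F-\E F|\ge t)\le Ce^{-ct^2/a^2}$ \citep{talagrand}.
\item For $\gamma=L/n\le1$, the Marchenko--Pastur law of ratio $\gamma$ is supported on $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. Its $j$th moment is $\sum\gamma^{r-1}$. The sum is over the shapes of closed bipartite walks that start at a row and traverse each edge of a $j$-edge tree twice, and $r$ is the number of rows visited \citep[Section~3.1]{bs}.
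\end{enumerate}

\subsection*{Auxiliary Lemmas}

The first lemma approximates every vector of small norm with one fixed sign matrix.

\begin{lemma}[Dense correction]\label{lem:dense}
There is an absolute constant $C_0\ge1$ such that for all $L\ge n\ge1$ some $A\in\{\pm1\}^{L\times n}$ has the following property. For every $y$ with $\|y\|_2\le n/4$ there is $v\in\{\pm1\}^n$ with $\|Av-y\|_\infty\le C_0\sqrt{n\ln(eL/n)}$.
\end{lemma}
\begin{proof}
Let $J=\lfloor c_1n/\ln(eL/n)\rfloor$, with $c_1$ a small constant. If $J=0$, the trivial bound $2n$ suffices. Otherwise choose $A$ uniformly at random.

For a unit vector $\xi$, the quantity $\|A^\top\xi\|_1$ is a sum of $n$ independent subgaussian variables. Their means lie in $[1/\sqrt3,1]$ by Khintchine's inequality. The sum is within $n/10$ of its mean except with probability $2e^{-cn}$. Take a $\frac1{10}$-net of the unit sphere on each support of size $J$. These nets have at most $(CL/J)^J\le e^{Cc_1\ln(1/c_1)n}$ points in total. For small $c_1$, a union bound therefore gives an $A$ with
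\[
\tfrac n4\|\xi\|_2\le\|A^\top\xi\|_1\le2n\|\xi\|_2\quad\text{for all $J$-sparse }\xi .
\]
Split an arbitrary $\xi$ into blocks of $J$ entries in decreasing order of magnitude. The Euclidean norms of the blocks after the first sum to at most $\|\xi\|_1/\sqrt J$. Hence
\[
\ip\xi y\le\tfrac n4\|\xi\|_2\le\|A^\top\xi\|_1+3n\|\xi\|_1/\sqrt J .
\]
By duality, $\|Ax-y\|_\infty\le3n/\sqrt J$ for some $x\in[-1,1]^n$. Now apply (F1).
\end{proof}

The next lemma treats one target and a sparse matrix. Its failure exponent can be made as large as we wish by decreasing $\delta$.

\begin{lemma}[Sparse interpolation]\label{lem:small}
Let $A$ be an $L\times n$ $p$-random matrix with $pL\ge1$. Fix $y\in\R^L$ with $\|y\|_\infty\le\Gamma$ and $\|y\|_2\le Y$, an integer $1\le J\le L$, and $\delta\in(0,1)$ with $\sqrt p\ge Y/(\delta\Gamma J)$. Except with probability $e^{-pLn/3}+(CpL)^L(C\delta)^{n/2}$, all $\xi\in\R^L$ satisfy
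\[
\ip\xi y\le\frac{8Y}{\delta n\sqrt p}\|A^\top\xi\|_1+2\Gamma\|\xi\|_{(J)} .
\]
\end{lemma}
\begin{proof}
Put $\lambda=\delta\sqrt p/(2Y)\ge1/(2\Gamma J)$. By homogeneity it suffices to prove $\|A^\top\xi\|_1\ge\lambda n/4$ on
\[
\Xi=\{\xi:\ip\xi y=1,\ 2\Gamma\|\xi\|_{(J)}\le1\}.
\]
Fix $\xi\in\Xi$, and obtain $\xi'$ by deleting its $J$ largest entries in magnitude. Then $\|\xi\|_1\le L\lambda$ and $\|\xi'\|_\infty\le\lambda$. Also $\ip{\xi'}y\ge\frac12$, so $\|\xi'\|_2\ge1/(2Y)$. Each coordinate of $A^\top\xi'$ is thus a sum of independent centered terms bounded by $\lambda$, with standard deviation at least $\lambda/\delta$. By the Berry--Esseen theorem it lies in any given interval of length $2\lambda$ with probability at most $C\delta$. Condition on the deleted rows. If $\|A^\top\xi\|_1<\lambda n/2$, then at least half of the $n$ independent coordinates of $A^\top\xi$ lie in $[-\lambda,\lambda]$. This has probability at most $2^n(C\delta)^{n/2}$.

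Tile $\R^L$ by cubes of side $\lambda/(8pL)$, and choose one point of $\Xi$ in each cube that meets $\Xi$. An $\ell_1$-ball of radius $Lr$ has volume at most $(2er)^L$, so at most $(CpL)^L$ points are chosen. Apply the previous bound to all of them. Except with probability $e^{-pLn/3}$, the matrix has at most $2pLn$ nonzero entries. Then $\|A^\top\xi\|_1$ varies by at most $\lambda n/4$ on each cube.
\end{proof}

\begin{lemma}[Singular values]\label{lem:spec}
Fix $\eps\in(0,1)$. Let $b$ be large in terms of $\eps$, and let $L$ be large in terms of $b$. Put $w=\exp(b^{3/2})$ and $\eta=\exp(-b^{9/8})$. Suppose that $n\ge(1+\eps)L$ and that $\sqrt w\,X$ is an $L\times n$ $(w/n)$-random matrix. Except with probability $e^{-b^2L}$, there is a matrix $\widetilde X$ with all $L$ singular values in $[\eps/8,5]$ and $\|X-\widetilde X\|_F^2\le\eta L$.
\end{lemma}
\begin{proof}
Expand $L^{-1}\E\operatorname{tr}(XX^\top)^j$ over closed walks of length $2j$. Only walks that use each edge an even number of times contribute. A shape with $f\le j$ distinct edges and $v\le f+1$ vertices contributes at most $w^{f-j}n^{v-1-f}$. This is at most $1/w$ unless $f=j$ and $v=j+1$. There are at most $(2j)^{2j}$ shapes. By (F3), the expansion differs from the Marchenko--Pastur moment by at most $(2j)^{2j}/w+O_j(1/L)$. That law is supported in $[x_0,4]$, where $x_0=\eps^2/16$.

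Let $r=\lceil b^{5/4}\rceil$ and $\Psi(x)=\bigl((5-x)/(5-x_0/2)\bigr)^{2r}$. On $[x_0,4]$ we have $\Psi\le e^{-c\eps^2r}$, and the absolute values of the coefficients of $\Psi$ sum to at most $4^r$. The singular values $s_i$ of $X$ therefore satisfy
\[
\frac1L\E\sum_i\Psi(s_i^2)\le e^{-c\eps^2r}+4^r\Bigl(\frac{(4r)^{4r}}w+O_r(1/L)\Bigr)\le\eta^2 .
\]
Define $F_1=\sum_i(\eps/8-s_i)_+$ and $F_2=(\sum_i(s_i-5)_+^2)^{1/2}$. We have $\Psi\ge0$ everywhere, $\Psi\ge1$ on $[0,x_0/2]$, and $\Psi(x)\ge x$ for $x\ge25$. Hence $\E F_1\le\eta^2L$ and $\E F_2\le\eta\sqrt L$.

The function $F_2$ is the Frobenius distance to an operator-norm ball, so it is convex and $1$-Lipschitz. Also $F_1=\eps L/8+\sum_i(s_i-\eps/8)_+-\sum_is_i$, and both sums are convex and $\sqrt L$-Lipschitz in $X$. By (F2), we have $F_1\le\eta L/2$ and $F_2\le2\eta\sqrt L$ except with probability $Ce^{-cw\eta^2L}\le e^{-b^2L}$. Move each singular value to the nearest point of $[\eps/8,5]$. The squared Frobenius cost is at most $F_1+F_2^2\le\eta L$.
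\end{proof}

We next store $L$ real numbers to accuracy $1/Q$ in about $L\log_2Q$ bits. Solving a nearly square system is not enough, because a worst-case target may lie in one of its few ill-conditioned directions. Instead, a group of one-bit coordinates hits the target on average. Their rounding noise is spread over all directions, and the nearly square system only has to cancel that noise.

\begin{lemma}[Lookup matrix]\label{lem:lookup}
Fix $\eps\in(0,1)$ and $K\ge1$. For every sufficiently large $Q$ there is $W\ge1$ such that the following holds for all sufficiently large $L$. Put $n_1=\lceil(1+\eps)L\rceil$ and $n_2=\lceil\eps L\ln Q\rceil$. Call $x=(x_1,x_2)\in\Z^{n_1}\times\{0,\pm1\}^{n_2}$ an \emph{input} if $\|x_1\|_\infty\le Q^{1+\eps}$. For every finite set $\V$ there is a random matrix $Z\in[-1,1]^{\V\times(n_1+n_2)}$, with at most $W$ nonzero entries per row, that has this property. For each $T\subseteq\V$ with $|T|\le L$ and each $y\in[-1,1]^T$, with probability at least $1-Q^{-KL}$ there is a distribution on inputs $x$ such that
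\[
\E_x\bigl((Zx)_\nu-y_\nu\bigr)^2\le Q\quad(\nu\in T),\qquad
\sum_{\nu\in T}\E_x\bigl(|(Zx)_\nu-y_\nu|-Q^{-1}\bigr)_+^2\le Q^{-K}L .
\]
\end{lemma}
\begin{proof}
Let $b=\ln Q$, take $w,\eta$ from Lemma~\ref{lem:spec}, and put
\[
\delta=\exp(-b^{3/4}),\qquad\beta_1=Q^{-1-\eps/3},\qquad\beta_2=8/\delta=Q^{o(1)} .
\]
For $i=1,2$ let $\sqrt w\,X_i$ be independent $(w/n_i)$-random matrices with $n_i$ columns. Let $Z=[\beta_1X_1,\beta_2X_2]$, except that a row which is heavy in either matrix is set to zero. Then $W=4w$ works.

Restrict to the rows in $T$. By adding dummy rows, assume $|T|=L$. We require three events.
\begin{itemize}[leftmargin=2em,itemsep=2pt]
\item Lemma~\ref{lem:spec} applies to $X_1$ and to $X_2$. This fails with probability at most $2e^{-b^2L}$.
\item Lemma~\ref{lem:small} applies to $\sqrt w\,X_2$ with $\Gamma=1$, $Y=\sqrt L$ and $J=\lceil\eta L\rceil$. Its hypotheses hold because $w\ge pL\ge w/b\ge(\delta\eta)^{-2}$. It fails with probability at most $e^{-wL/3}+(Cw)^L(C\delta)^{n_2/2}\le\exp(-\eps b^{7/4}L/4)$.
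\item At most $\eta L$ rows are heavy. This fails with probability at most $2^L(2e^{-w/3})^{\eta L}$.
\end{itemize}
The total failure probability is at most $Q^{-KL}$. Fix matrices for which all three events hold. By duality there is $\bar x\in[-1,1]^{n_2}$ with
\[
\beta_2X_2\bar x=y+\err,\qquad\|\err\|_\infty\le2,\qquad\|\err\|_2^2\le8\eta L .
\]
Round $\bar x$ independently and without bias to $x_2=\bar x+\omega\in\{\pm1\}^{n_2}$. Let $G=\widetilde X_1^{+}\widetilde X_2$, where $+$ denotes the pseudoinverse. Then $\widetilde X_1G=\widetilde X_2$ and $\|G\|_{\rm op}\le40/\eps$. Round $-(\beta_2/\beta_1)G\omega$ independently and without bias to an integer vector $x_1'$, and call the rounding error $\omega'$. Obtain $x_1$ from $x_1'$ by setting to zero the entries larger than $Q^{1+\eps}$ in magnitude. On every row that is not heavy,
\[
Zx-y=\err+\beta_2(X_2-X_1G)\omega+\beta_1X_1\omega'+\beta_1X_1(x_1-x_1') .
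\]
We bound the last three terms on such rows, where the rows of $X_1$ and $X_2$ have norm at most $\sqrt2$.

For the second term, each row of $X_2-X_1G$ has norm at most $\sqrt2(1+40/\eps)$. Moreover $X_2-X_1G=(X_2-\widetilde X_2)-(X_1-\widetilde X_1)G$ has Frobenius norm at most $(1+40/\eps)\sqrt{\eta L}$. So this term has second moment at most $Q^{o(1)}$ in each row and at most $Q^{o(1)}\eta L$ in total.

For the third term, condition on $\omega$. By \eqref{eq:hoeff}, its mean squared excess over $Q^{-1}$ is at most $\exp(-cQ^{2\eps/3})$ in each row.

For the fourth term, each entry of $\beta_1x_1'$ is within $1$ of an entry of $-\beta_2G\omega$, to which \eqref{eq:hoeff} applies with $\sigma=40\beta_2/\eps$. The entry is changed only if its magnitude exceeds $Q^{2\eps/3}$. So each entry of $\beta_1(x_1-x_1')$ has second moment at most $\exp(-Q^\eps)$. By Cauchy--Schwarz, the fourth term has second moment at most $4w\exp(-Q^\eps)$ in each row.

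Each heavy row has error at most $1$. Since $\eta$ is eventually smaller than every fixed power of $1/Q$, both claims follow.
\end{proof}

The last lemma represents an integer by a short vector of odd integers, linearly and with negligible loss. For $R>1$ put $H(R)=\inf_{t>0}[tR+\ln\vartheta(t)]$. This function is concave, hence continuous, and it is at least $\ln2$.

\begin{lemma}[Change of alphabet]\label{lem:convert}
Fix $R>1$. Let $V_g$ be the set of vectors of $g$ odd integers with squared norm at most $Rg$, and let $P=|V_g|$. Then $\ln P=(H(R)+o(1))g$ as $g\to\infty$. For large $g$ there are $g'=O(\ln g)$ and $\mathbf c\in\Z^{g+g'}$ such that
\[
\{\ip{\mathbf c}v:v\in V_g\times\{\pm1\}^{g'}\}\supseteq\{2z:z\in\Z,\ |z|\le P\}.
\]
\end{lemma}
\begin{proof}
For all $t>0$ we have $P\le e^{tRg}\vartheta(t)^g$. Choose $t$ so that the law $e^{-tj^2}/\vartheta(t)$ on odd integers has second moment $R$. By the central limit theorem, $g$ independent samples have squared norm in $[Rg-g^{2/3},Rg]$ with probability at least $\frac13$ for large $g$. Each such vector has probability at most $e^{-t(Rg-g^{2/3})}\vartheta(t)^{-g}$. This proves the first claim.

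Let $V'=(V_g+\1)/2$, and take a prime $q\in[P,2P]$. As $q\ge2^g$, the vectors of $V'$ are distinct modulo $q$. For a uniform $\mathbf c_0\in\{0,\dots,q-1\}^g$, consider the map $v\mapsto\ip{\mathbf c_0}v\bmod q$. The expected number of ordered pairs in $V'$ with equal images is at most $P+P^2/q\le2P$. By Cauchy--Schwarz, some $\mathbf c_0$ attains at least $P/2\ge q/4$ residues.

If a set misses a fraction $f$ of the residues, its union with a random translate misses a fraction $f^2$ on average. So $O(\ln\ln q)=O(\ln g)$ further $\{0,1\}$-coordinates, with weights in $[0,q)$, reach all residues. Every integer $|z|\le P$ now differs from an attained value by $jq$ with $|j|\le g^2$. Another $O(\ln g)$ such coordinates, with weights $\pm2^iq$, supply this difference. We obtain an integer vector $\mathbf c_1$ such that every $|z|\le P$ equals $\ip{\mathbf c_1}{v'}$ for some $v'\in V'\times\{0,1\}^{g'-1}$. Take $v=(2v'-\1,1)$ and $\mathbf c=(\mathbf c_1,\ip{\mathbf c_1}\1)$.
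\end{proof}

\subsection*{Proof of Proposition~\ref{prop:core}}

It suffices to treat $\eps<1/10$ and to prove the bounds with $O(\eps)$ in place of $\eps$. Put
\[
h=\lceil1/\eps\rceil,\qquad K=3h/\eps,\qquad Q=\lfloor P^{1/(1+\eps)}\rfloor,\qquad m=Q^7,\qquad L=km .
\]
We take $P_0$, and hence $Q$, large in terms of $\eps$. With $W$ from Lemma~\ref{lem:lookup}, put
\[
\Gamma=100hWQ^2,\qquad\tau=1/(20\Gamma Q^2).
\]
Step~5 fixes small constants $\rho'$ and $\zeta$ that depend only on $\eps,Q,\rho$. Finally, $k$ and $\ell$ are both large in terms of all these constants.

\paragraph{Step 1: the tree and its labels.}
Let $D=\lceil e^{\ell/m}\rceil$. A root $o$ has $k$ children, which form level $0$. Each node at levels $0,\dots,m-1$ has $D$ children, and we call these nodes \emph{internal}. Identify the documents with $N$ of the $kD^m$ leaves. Write $i_0,\dots,i_m=i$ for the path to document $i$. The set $\V$ of nodes other than $o$ has size at most $2kD^m\le ke^{2\ell}$.

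Given a $k$-subset $S$, a node of $\V$ is \emph{active} if it lies on the path to a document of $S$. An inactive node is \emph{near} if its parent is active or is $o$, and \emph{far} otherwise. There are at most $L$ active internal nodes and at most $2LD$ near nodes. For each active internal $\nu$, let $c_\nu$ be its number of active children, and select one of them, $\nu^+$. Let $c_o\le k$ be the number of active children of $o$.

Choose a set $\Sigma$ of unit vectors in $\R^h$ with pairwise distances at least $Q^{\eps-1}$. A maximal such set has $\Omega_h(Q^{(1-\eps)(h-1)})$ points, so we may assume $|\Sigma|\ge Q^{(1-2\eps)h}$. Let
\[
s=\Bigl\lceil\frac{\ln D}{(1-5\eps)h\ln Q}\Bigr\rceil .
\]
Greedy selection gives at least $2^{-s}|\Sigma|^{(1-2\eps)s}\ge D$ words in $\Sigma^s$ at pairwise Hamming distance at least $2\eps s$. Label the children $\mu$ of each internal node by distinct such words $(\sigma_1(\mu),\dots,\sigma_s(\mu))$.

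Take $sh$ independent matrices $Z_{j,f}$ from Lemma~\ref{lem:lookup}, for $j\le s$ and $f\le h$. Each has its own input $x_{j,f}$, which is part of the query. Define $z_j(\nu)\in\R^h$ by $z_j(\nu)_f=(Z_{j,f}x_{j,f})_\nu$. For a child $\mu$ of an internal node $\nu$, put
\[
\phi(\mu)=\frac1s\sum_{j=1}^s\ip{\sigma_j(\mu)}{z_j(\nu)} ,
\]
and put $\phi=0$ at level $0$. Each $\phi(\mu)$ is a fixed linear function of the inputs, and $|\phi(\mu)|\le\Gamma$.

For a given $S$, the target of $Z_{j,f}$ is $\nu\mapsto\sigma_j(\nu^+)_f$ on the active internal nodes. Call $j$ \emph{good} if the conclusion of Lemma~\ref{lem:lookup} holds for all $f$. We have $\ln M\le2k\ell\le2Lsh\ln Q$. So the probability that at least $\eps s$ indices are not good is at most
\[
2^s(hQ^{-KL})^{\eps s}\le(2h)^sQ^{-3hLs}<1/M .
\]
Fix the matrices so that, for every $S$, fewer than $\eps s$ indices are not good.

For an index that is not good, use zero inputs, so that $z_j=0$. For a good index, use the random inputs of the lemma. For each active internal $\nu$, define $r_\nu\ge0$ by
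\[
r_\nu^2=\frac1s\sum_{j\text{ good}}\ \sum_{f\le h}\bigl(|z_j(\nu)_f-\sigma_j(\nu^+)_f|-Q^{-1}\bigr)_+^2 .
\]
Then $r_\nu\le\Gamma/50$, $\E r_\nu^2\le hQ$ and $\E\sum_\nu r_\nu^2\le hQ^{-K}L$. A forest with $k$ leaves has $\sum_{c_\nu\ge2}c_\nu\le2k$. By Markov's inequality we can fix the inputs for $S$ so that
\begin{equation}\label{eq:r}
\sum_\nu r_\nu^2\le kQ^{-2},\qquad\sum_{c_\nu\ge2}c_\nu r_\nu^2\le6hQk .
\end{equation}
By the triangle inequality,
\begin{equation}\label{eq:rms}
\frac1s\sum_{j\text{ good}}\|z_j(\nu)-\sigma_j(\nu^+)\|_2^2\le(\sqrt h/Q+r_\nu)^2 .
\end{equation}
In particular, $|\phi(\mu)|\le2+r_\nu$ for every child $\mu$ of $\nu$. This also holds for $\nu=o$, with $r_o=0$.

Call an active internal node \emph{plain} if $c_\nu=1$ and $r_\nu\le1/Q$. Call the other active internal nodes, and $o$, \emph{special}. By \eqref{eq:r}, at most $k$ nodes have $r_\nu>1/Q$, so $\sum_{\nu\text{ special}}c_\nu\le4k$.

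For unit vectors $\sigma,\sigma'$ and any $z$,
\[
\ip{\sigma-\sigma'}z=-\tfrac12\|\sigma-\sigma'\|_2^2+\ip{\sigma-\sigma'}{z-\sigma'}\le-\tfrac14\|\sigma-\sigma'\|_2^2+\|z-\sigma'\|_2^2 .
\]
The labels of two siblings differ at more than $\eps s$ good indices. By \eqref{eq:rms}, for a plain $\nu$ and a child $\mu\ne\nu^+$,
\begin{equation}\label{eq:plain}
\phi(\mu)-\phi(\nu^+)\le-\tfrac\eps4Q^{2\eps-2}+4hQ^{-2}\le-Q^{-2}.
\end{equation}

\paragraph{Step 2: the correction needed at special nodes.}
For each $S$ we define a vector $y\in\R^\V$ supported on active nodes, and numbers $U(\nu)$ for $\nu$ active or equal to $o$. They will satisfy
\begin{equation}\label{eq:rec}
U(\nu)=\phi(\mu)+y(\mu)+\tau U(\mu)\quad\text{for every active child $\mu$ of $\nu$}.
\end{equation}
Put $U=0$ at the leaves and work upward. If $\nu$ is plain, set $y(\nu^+)=0$ and let \eqref{eq:rec} define $U(\nu)$. If $\nu$ is special, set $U(\nu)=4+r_\nu$ and let \eqref{eq:rec} define $y$ on its active children.

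By induction $|U|\le\Gamma$, so $\tau|U|\le1$. Hence $|y(\mu)|\le7+2r_\nu\le\Gamma$ on the active children of a special $\nu$. By \eqref{eq:r},
\begin{equation}\label{eq:y}
\|y\|_\infty\le\Gamma,\qquad\|y\|_2^2\le\sum_{\nu\text{ special}}c_\nu(98+8r_\nu^2)\le Q^2k .
\end{equation}
Every near node $\mu$, with parent $\nu$, satisfies
\begin{equation}\label{eq:near}
\phi(\mu)\le U(\nu)-Q^{-2}+\tau\Gamma .
\end{equation}
For a plain $\nu$ this follows from \eqref{eq:plain} and \eqref{eq:rec}. For a special $\nu$ it follows from $\phi(\mu)\le2+r_\nu$.

\paragraph{Step 3: realizing the correction.}
Choose $\delta=\delta(\eps)$ so that $(C\delta)^{1/2}\le e^{-9/\eps}$, with $C$ from Lemma~\ref{lem:small}. Put $\kappa=96Q/(\eps\delta)$ and $n=\lceil\eps k\ell\rceil$. Given $S$, define tolerances
\[
t_\nu=0\ \ (\nu\text{ active}),\qquad t_\nu=\kappa/\sqrt m\ \ (\nu\text{ near}),\qquad t_\nu=\kappa\ \ (\nu\text{ far}).
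\]
We construct one linear map $x\mapsto\psi\in\R^\V$ such that, for every $S$, some $x\in\{\pm1\}^n$ gives
\begin{equation}\label{eq:psi}
\psi+\err=y+\chi,\qquad|\chi(\nu)|\le2t_\nu,\qquad\|\err\|_2\le\zeta\sqrt k .
\end{equation}

Let $Y=Q\sqrt k$, $J=\lceil(\zeta/8\Gamma)^2k\rceil$ and $p=w_0/k$. Here $w_0\ge30/\eps$ is a constant large enough that $\sqrt p\ge Y/(\delta\Gamma J)$. Let $A$ be a $p$-random $\V\times n$ matrix, and let $\beta=8Y/(\delta n\sqrt p)$.

Consider triples $(S,\omega_1,\omega_2)$, where $\omega_1,\omega_2\in\{0,\pm1\}^\V$ are supported on at most $L$ near nodes and at most $k$ far nodes, respectively. Their number is at most
\[
M\,(4eD)^L\,(2e^{1+2\ell})^k\le e^{7k\ell}\le e^{7n/\eps}.
\]
We require three properties of $A$.
\begin{enumerate}[label=(\alph*),leftmargin=2.4em,itemsep=2pt]
\item For every triple, let $T$ be the union of the active nodes and the two supports. The conclusion of Lemma~\ref{lem:small} holds for $y$ and the rows in $T$.

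The lemma applies by \eqref{eq:y}. Since $k\le|T|\le4L$, it fails for one triple with probability at most $e^{-w_0n/3}+e^{O(k)}e^{-9n/\eps}\le2e^{-8n/\eps}$. Here we use that $\ell$ is large.

\item For every triple, $\|A^\top\omega_1\|_1\le\frac{12}\eps n\sqrt{pL}$ and $\|A^\top\omega_2\|_1\le\frac{12}\eps n\sqrt{pk}$.

For fixed $v\in\{\pm1\}^n$, Bernstein's inequality and $pk\ge1$ show that $\omega_i^\top Av$ exceeds its bound with probability at most $e^{-9n/\eps}$. So this fails for one triple with probability at most $2^{n+1}e^{-9n/\eps}$.

\item At most $2ke^{-\ell}$ rows are heavy.

Since $pn\ge9\ell$, the expected number is at most $ke^{-\ell}$. So this fails with probability at most $\frac12$.
\end{enumerate}
By a union bound, we can fix an $A$ with all three properties.

Fix $S$ and $\xi\in\R^\V$. Let $T$ consist of the active nodes, the $L$ near nodes with largest $|\xi_\nu|$, and the $k$ far nodes with largest $|\xi_\nu|$. If a class has fewer nodes, take all of them. Write $\xi=\xi_T+\xi_1+\xi_2$, where $\xi_1$ and $\xi_2$ are the remaining near and far parts.

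Put $\Sigma_1=\sum_{\nu\text{ near}}|\xi_\nu|$. Then $\|\xi_1\|_\infty\le\Sigma_1/L$ and $\|\xi_1\|_1\le\Sigma_1$. So $\xi_1$ is $\Sigma_1/L$ times a convex combination of vectors $\omega_1$. By (b), $\beta\|A^\top\xi_1\|_1\le\kappa\Sigma_1/\sqrt m$. In the same way, $\beta\|A^\top\xi_2\|_1\le\kappa\sum_{\nu\text{ far}}|\xi_\nu|$. Applying (a) to $\xi_T$ gives
\[
\ip\xi y\le\beta\|A^\top\xi\|_1+\sum_\nu t_\nu|\xi_\nu|+2\Gamma\|\xi\|_{(J)} .
\]
By duality, some $\bar x\in[-1,1]^n$ has $\beta A\bar x+\err_0=y+\chi_0$, where $|\chi_0(\nu)|\le t_\nu$ and $\|\err_0\|_2\le2\Gamma\sqrt J\le\zeta\sqrt k/2$.

Let $\bar A$ be $A$ with its heavy rows set to zero, and define $\psi=\beta\bar Ax$. Every row of $\beta\bar A$ has squared norm at most
\begin{equation}\label{eq:row}
2pn\beta^2\le\kappa^2/(8\ell).
\end{equation}
Round $\bar x$ independently and without bias to $x\in\{\pm1\}^n$. By \eqref{eq:hoeff},
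\[
\E\sum_\nu\bigl(|\beta\bar A(x-\bar x)|_\nu-t_\nu\bigr)_+^2
\le\frac{\kappa^2}{2\ell}\bigl(2L+2LDe^{-4\ell/m}+|\V|e^{-4\ell}\bigr)\le\frac{4\kappa^2L}\ell .
\]
Fix an outcome that meets this bound. On rows that are not heavy, add the part of the rounding error within $t_\nu$ to $\chi_0$, and absorb the excess into $\err_0$. On heavy rows take $\chi=0$ and $\err=y$. Then
\[
\|\err\|_2\le\bigl(\zeta/2+2\kappa\sqrt{m/\ell}+2\Gamma e^{-\ell/2}\bigr)\sqrt k\le\zeta\sqrt k ,
\]
which proves \eqref{eq:psi}.

\paragraph{Step 4: separation.}
For a document $i$ define
\[
F(i)=\sum_{t=0}^m\tau^t(\phi+\psi)(i_t),\qquad
\widetilde F(i)=F(i)+\sum_{t=0}^m\tau^t\err(i_t)=\sum_{t=0}^m\tau^t(\phi+y+\chi)(i_t).
\]
The function $F(i)$ is linear in the query, with coefficients that do not depend on $S$. Since $\kappa=O_\eps(Q)$ and $m=Q^7$, we have $|\chi|\le Q^{-2}/4$ on near nodes and $|\chi|\le\Gamma$ on far nodes. On active nodes $\chi=0$.

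If $i\in S$, then \eqref{eq:rec} telescopes to $\widetilde F(i)=U(o)$. If $i\notin S$, let $i_t$ be the first inactive node on its path, and let $\nu$ be the parent of $i_t$. The terms before $t$ sum to $U(o)-\tau^tU(\nu)$. The terms after $t$ sum to at most $4\Gamma\tau^{t+1}$. By \eqref{eq:near},
\[
\widetilde F(i)\le U(o)+\tau^t\bigl(-\tfrac34Q^{-2}+5\tau\Gamma\bigr)\le U(o)-\gamma,\qquad\gamma:=\tfrac12\tau^mQ^{-2}.
\]

We also need the size of the coefficients of $F(i)$. At most $mshW+2(m+1)pn=O(\ell)$ of them are nonzero, with an implied constant independent of $k$. Each of the $sh$ lookup matrices contributes a block of norm at most $m\sqrt W/s$, and $s\ge\ell/(mh\ln Q)$. Together with \eqref{eq:row}, this bounds the norm of the coefficient vector by $C_1/\sqrt\ell$. The constants $C_1$ and $\gamma$ depend only on $\eps$ and $Q$. In particular, they do not depend on $\zeta$.

\paragraph{Step 5: removing the error and rounding the documents.}
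For a constant $0<\rho'\le\eps$, put
\[
n'=\lceil\rho'k\ell\rceil,\qquad\Delta=C_0\sqrt{3n'\ell},\qquad\lambda=4(m+2)\Delta/\gamma,\qquad
\zeta=\frac{\gamma\sqrt{\rho'}}{32(m+2)C_0}.
\]
Then $k\le n'\le|\V|$ and $\ln(e|\V|/n')\le3\ell$. Take a matrix $A'\in\{\pm1\}^{\V\times n'}$ from Lemma~\ref{lem:dense}. Consider the vector whose entry at a node $\nu$ of level $t$ is $\lambda\tau^t\err(\nu)$. Its norm is at most $\lambda\zeta\sqrt k\le n'/4$. So for some $x'\in\{\pm1\}^{n'}$, the vector $A'x'$ approximates it within $\Delta$ in every entry. Append $x'$ to the query.

Round the coefficients of $\lambda F(i)$ toward zero to integers, and add the linear form $\sum_t(A'x')_{i_t}$. Let $u_i$ be the resulting integer coefficient vector. Query entries are at most $Q^2$ in magnitude, so the rounding changes the score by $O(\ell)$. For large $k$ this is at most $\Delta$, because $\Delta\ge\ell\sqrt{\rho'k}$. The score of document $i$ is therefore within $(m+2)\Delta=\lambda\gamma/4$ of $\lambda\widetilde F(i)$. By Step~4, the query retrieves $S$.

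Moreover $\|u_i\|_2^2\le\lambda^2C_1^2/\ell+(m+1)^2n'\le C_2n'$, where $C_2$ depends only on $\eps$ and $Q$. The choice $\rho'=\min\{\eps,\rho/(2C_2)\}$ gives $\|u_i\|_2^2\le\rho\ln M$.

It remains to count coordinates. There are $a=sh\lceil(1+\eps)L\rceil$ integer coordinates bounded by $Q^{1+\eps}\le P$. There are $a'=sh\lceil\eps L\ln Q\rceil+n+n'$ coordinates in $\{0,\pm1\}$. The definitions of $s$ and $D$ give $shL\ln Q\le(1+O(\eps))k\ell$, and $\ln P\le(1+2\eps)\ln Q$. Hence $a\ln P\le(1+O(\eps))\ln M$ and $a'\le O(\eps)\ln M$. \qed

\subsection*{Proof of Theorem~\ref{thm:bits}}

The last claim holds because $M$ distinct queries are needed. For the construction, scale $\Lambda_B$ to the odd integers of magnitude less than $2^B$. With such digits, $v_g+\sum_{j<g}2^{Bj}v_j$ takes the value $2z$ for every integer $|z|\le P:=2^{Bg-1}-1$. Also, $v+v'$ with $v,v'=\pm1$ takes the value $2z$ for every $z\in\{0,\pm1\}$.

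Apply Proposition~\ref{prop:core} with an accuracy $\eps'$ and this $P$, and substitute these linear forms for the query coordinates. All scores are doubled, and $d=a(g+1)+2a'$. For small $\eps'$ and then large $g$, we get $Bd\le(1+\eps)\log_2M$. The document norms grow by a factor that depends only on $B$ and $g$. Since $Bd\ge\log_2M$, a small $\rho$ gives $\|u_i\|_2^2\le\eps d$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

We work with vectors of odd integers of squared norm at most $4^B$.

(i) There are no such vectors if $d>4^B$. Otherwise, sum $e^{t(4^B-\|x\|_2^2)}$ over all vectors $x$ of odd integers. This gives $|\SB|\le e^{t4^B}\vartheta(t)^d$ for every $t>0$. Thus $\ln|\SB|\le4^B\Phi(\alpha)$, and \eqref{eq:count} applies.

(ii) We have $4^B\Phi(\alpha)=dH(1/\alpha)$. The function $H$ is positive and uniformly continuous on $[1/(1-\eps),1/\eps]$. So there is a finite subset of this interval, depending only on $\eps$, that always contains an $R$ with
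\[
Rd\le4^B,\qquad dH(R)\ge(1+\eps/2)\ln M .
\]
It therefore suffices to treat one fixed $R>1$.

Choose $\eps'$ small, then $g$ large, and take $P,g',\mathbf c$ from Lemma~\ref{lem:convert}. Apply Proposition~\ref{prop:core} with $\eps'$, $P$ and a small $\rho$. Replace each of the first $a$ query coordinates $z$ by a block $v\in V_g\times\{\pm1\}^{g'}$ with $\ip{\mathbf c}v=2z$. Replace the matching document coordinate $u$ by $u\mathbf c$. Replace each remaining query coordinate $z$ by two signs with sum $2z$, and the matching document coordinate $u$ by $(u,u)$. The number of coordinates is now
\[
a(g+g')+2a'\le\Bigl(\frac{(1+\eps')(g+g')}{\ln P}+2\eps'\Bigr)\ln M\le\frac{1+\eps/2}{H(R)}\ln M\le d .
\]
Pad the queries with ones and the documents with zeros to length $d$. All scores have been doubled. Each query has odd entries and squared norm at most $Rd\le4^B$.

Let $\widetilde u_i$ be the new document vectors, and use $\1+2\widetilde u_i$ as the final documents. This doubles the scores again and adds a term that does not depend on $i$, so every ranking is preserved. The entries are odd. Since $\ln M\le dH(R)$,
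\[
\|\1+2\widetilde u_i\|_2\le\sqrt d+2\max\{\|\mathbf c\|_2,\sqrt2\}\sqrt{\rho\,dH(R)}\le\sqrt{Rd}
\]
for small $\rho$. Hence $\I=1$.

(iii) The lower bound follows from (i) and $\Phi\le t_*$. For the upper bound, fix $\eps<0.02$. Let $B$ be the least integer with $4^Bt_*\ge(1+2\eps)\ln M$, and let $d=\lfloor\alpha_*4^B\rfloor$. As $M\to\infty$ we have $\alpha\to\alpha_*$ and $\Phi(\alpha)\to t_*$. So (ii) applies once $k$ and $N/k$ are large. Now let $\eps\to0$. \qed

\subsection*{Proof of Proposition~\ref{prop:all}}

For $d\le4^B$ we have $2^{-B}\{\pm1\}^d\subseteq\SB$, and padding with ones preserves rankings. It therefore suffices to find a sign embedding of dimension at most $n=\lceil65C_0^2k(\ell+1)\rceil=O(\ln M)$.

If $n\le N$, let the documents be the rows of the matrix in Lemma~\ref{lem:dense} with $L=N$. Apply the lemma to $y=\frac n{4\sqrt k}\1_S$. The resulting query retrieves $S$, because $n/(4\sqrt k)>2C_0\sqrt{n(\ell+1)}$. If $n>N$, use $u_i=2\cdot\1_{\{i\}}-\1$ and $v_S=2\cdot\1_S-\1$ in dimension $N$. \qed

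\end{document}
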